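# Belief Convergence under Vanishing Dominance: Exact Integral Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study misspecified Bayesian learning about finitely many states. Frick, Iijima, and Ishii (2023) show that a point-mass belief is locally stable if its state strictly $q$-dominates all others at nearby beliefs, and unstable if another state strictly $q$-dominates it, for a fixed exponent $q>0$. We let the exponent be any positive continuous function of the confidence in that state, and we determine exactly which functions preserve each conclusion. Each answer is an integral test. If the test is passed, the conclusion holds in every environment that meets mild positivity and continuity conditions. If it is failed, the opposite conclusion holds in some environment that satisfies all their regularity assumptions. For stability, the critical decay at log-odds $x$ is $(\log\log x+2\log\log\log x)/x$, rather than the rate $1/x$ that applies under bounded likelihood ratios. The proof rests on a sharp version of Ville's inequality with a nonincreasing, state-dependent exponent.

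## 1 Introduction

### 1.1 Motivation and overview

In many economic models, agents learn from data that depend on their own beliefs, and they interpret these data through an incorrect model. To predict what they come to believe, one needs to know which beliefs are stable. This is hardest when information dries up as confidence grows, as under social learning or costly information acquisition. All states then fit the limiting data equally well, so stability depends on how the fit varies near the limit.

Frick, Iijima, and Ishii (2023), henceforth FII, provide a general criterion for this case. One state strictly *$q$-dominates* another if the $q$th power of the likelihood ratio in favor of the second has true expectation below one. Their Theorem 1 shows that certainty about $\omega$ is locally stable if $\omega$ strictly $q$-dominates every other state at nearby beliefs, and unstable if some state strictly $q$-dominates $\omega$ there.

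A single exponent $q>0$ must work throughout a neighborhood. FII show by example that Kullback–Leibler (KL) dominance, which allows an arbitrarily small exponent at each belief, does not imply stability. This leaves open how much uniformity is needed.

This paper answers that question. Let $x$ be the log-odds of $\omega$. Let the exponent be any positive continuous function $q(x)$, with running minimum $\underline q(x)$. Under positivity and continuity conditions weaker than FII's, Theorem 1 shows that, for any finite number of states:

- dominance of $\omega$ over all other states guarantees local stability **if and only if**
$$\int^\infty\frac{\underline q(x)}{e^{x\underline q(x)}-1}\,dx<\infty;$$
- dominance of some other state over $\omega$ guarantees instability **if and only if**
$$\int^\infty\underline q(x)\,dx=\infty.$$

Here "guarantees" means "implies in every environment." Constant exponents pass both tests, which recovers FII's theorem. When a test fails, we construct an environment in which the conclusion is reversed.

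The first test is not the one that a diffusion approximation suggests. That approximation predicts that $q(x)=c/x$ suffices for $c>1$, and Proposition 1 confirms this under bounded likelihood ratios. In general, no value of $c$ suffices, because a rare signal may erase all accumulated evidence. Proposition 2 connects the two cases. If one signal can erase at most a fraction $\theta$ of the log-odds, the critical constant is an explicit number $c(\theta)$, which tends to $1$ as $\theta\to0$ and to infinity as $\theta\to1$.

Section 2 sets up the model and Section 3 presents the results. Section 4 considers a parametric herding model in which no constant exponent yields stability, while Theorem 1 covers the entire range of parameters in which a wrong belief is stable.

### 1.2 Related literature

The closest work is FII. We use their model, their dominance order, and their method of stopping a transformed posterior ratio on exit from a neighborhood. Bohren (2016) and Bohren and Hauser (2021) give stability conditions based on strict KL comparisons at the limit belief. Esponda and Pouzo (2016), Esponda, Pouzo, and Yamamoto (2021), and Fudenberg, Lanzani, and Strack (2021) relate long-run behavior to Berk–Nash equilibrium. Recent stability results concern Thompson sampling (Dai, Chen, and Qian, 2026), singular equilibrium (Jin, 2026), and incorrect equilibria of correctly specified models (Kaji, Kandori, and Yamamoto, 2026). To our knowledge, the admissible decay of the dominance exponent has not been determined before.

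In probabilistic terms, the exponent is a local adjustment coefficient, and a constant exponent gives the Lundberg–Ville inequality. Asmussen and Nielsen (1995) bound ruin probabilities by the exponential of an integrated coefficient when the coefficient is nondecreasing. The sufficiency half of our instability test is a mirror image of their idea. Our stability test concerns a coefficient that decays, and it requires a different transformation.

Markov chains with vanishing drift have been studied since Lamperti (1960); see Denisov, Korshunov, and Wachtel (2016) and Denisov, Gotthardt, Korshunov, and Wachtel (2023). The criteria there control large jumps by moment or tail conditions. Proposition 1 is a variant of this classical scale-function theory, included as a benchmark. Theorem 1 restricts jumps only through dominance itself.

Our worst-case process repeatedly takes a small step or loses everything. Koolen, Pérez-Ortiz, and Lardy (2025) use a similar process to obtain a sharp Ville inequality for time-dependent boundaries. Guessing an extremal strategy and verifying its value goes back to Dubins and Savage (1965). The same pattern of moves appears in herding models, through the overturning principle (Smith and Sørensen, 2000; Arieli et al., 2025).

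## 2 Model

### 2.1 Setup

The state space $\Omega$ is finite, with $|\Omega|\ge2$. Initial beliefs $\mu_0\in\Delta(\Omega)$ always have full support. At belief $\mu$, a signal $z\in Z$ is drawn from the true distribution $P_\mu$, which has density $p_\mu$ with respect to a $\sigma$-finite measure $\nu$. Its perceived density in state $\omega'$ is $\hat p_\mu(\cdot|\omega')$. Densities are jointly measurable in $(\mu,z)$. Beliefs follow
$$\mu_{t+1}(\omega')=\frac{\mu_t(\omega')\hat p_{\mu_t}(z_t|\omega')}{\sum_{\omega''}\mu_t(\omega'')\hat p_{\mu_t}(z_t|\omega'')}.$$
We write $E_\mu$ for expectation under $P_\mu$ and $\mathbb P_{\mu_0}$ for the law of the belief process.

Fix a state $\omega$, and call the states $i\neq\omega$ its *rivals*. Define
$$x(\mu)=\log\frac{\mu(\omega)}{1-\mu(\omega)},\qquad x_i(\mu)=\log\frac{\mu(\omega)}{\mu(i)},\qquad \xi_i=\log\frac{\hat p_\mu(z|\omega)}{\hat p_\mu(z|i)}.$$
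We call $x(\mu)$ the *confidence* in $\omega$. Note that $x_i\ge x$, and that each update adds $\xi_i$ to $x_i$.

**Assumption 1.**

1. *(Positivity.)* For all $\mu$ and $\omega'$, we have $\hat p_\mu(z|\omega')>0$ for $P_\mu$-almost all $z$.
2. *(Continuity.)* There is a neighborhood $B$ of the point mass $\delta_\omega$ such that, for all $z$ and $i$, both $p_\mu(z)$ and $\hat p_\mu(z|\omega)/\hat p_\mu(z|i)\in[0,\infty]$ are continuous in $\mu$ on $B\setminus\{\delta_\omega\}$.

Here $0/0=0$ and $1/0=\infty$. Assumption 1 is maintained throughout. Positivity, which is also implicit in FII, keeps beliefs well defined and of full support. Unlike FII, we require neither continuity at $\delta_\omega$ itself nor an integrable bound on likelihood ratios.

### 2.2 Stability notions

We use FII's definitions.

**Definition 1.** The belief $\delta_\omega$ is:

1. *locally stable* if, for each $\gamma<1$, we have $\mathbb P_{\mu_0}[\mu_t\to\delta_\omega]\ge\gamma$ for all $\mu_0$ in some neighborhood of $\delta_\omega$;
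2. *globally stable* if $\mu_t\to\delta_\omega$ almost surely (a.s.) from every $\mu_0$;
3. *unstable* if it has a neighborhood that beliefs leave a.s. from every $\mu_0$ in that neighborhood.

By the Markov property, beliefs converge to an unstable $\delta_\omega$ with probability zero. The sets
$$B_b=\{\mu:\mu(i)<e^{-b}\mu(\omega)\text{ for all }i\ne\omega\},\qquad b\in\mathbb R,$$
form a neighborhood base at $\delta_\omega$. We write $\bar B_b$ for the closure and $\tau=\inf\{t:\mu_t\notin B_b\}$ for the exit time.

### 2.3 Regular environments and slow learning

Our counterexamples satisfy much more than Assumption 1. Call an environment *regular* if $Z$ is countable, all perceived probabilities are strictly positive, all true and perceived probabilities are continuous on $\Delta(\Omega)$, and
$$\sum_z\ \sup_{\mu,\omega',\omega''}\ p_\mu(z)\frac{\hat p_\mu(z|\omega')}{\hat p_\mu(z|\omega'')}<\infty.$$
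A regular environment satisfies every part of FII's Assumption 1, as well as their global belief continuity condition. It has *slow learning* if the perceived distributions of all states coincide at every point-mass belief.

## 3 Stability analysis

### 3.1 Vanishing dominance and a martingale inequality

For $\alpha>0$, FII's strict dominance order is given by
$$\omega\succ^\alpha_\mu i\iff E_\mu[e^{-\alpha\xi_i}]<1,\qquad\quad i\succ^\alpha_\mu\omega\iff E_\mu[e^{\alpha\xi_i}]<1.$$
By Jensen's inequality, dominance with one exponent implies dominance with every smaller positive exponent.

A *schedule* is a continuous function $q:[0,\infty)\to(0,\infty)$, extended to $x<0$ by $q(x)=q(0)$. It need not be monotone. Its running minimum $\underline q(x)=\min_{y\le x}q(y)$ is positive, continuous, and nonincreasing. For $\alpha,s>0$, put
$$\varphi(\alpha,s)=\frac{\alpha}{e^{\alpha s}-1}=\Big(\int_0^se^{\alpha u}du\Big)^{-1}=\frac{\partial}{\partial s}\log(1-e^{-\alpha s}).\tag{1}$$
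This function decreases in both arguments. The two test integrals are
$$I(q)=\int_1^\infty\varphi(\underline q(x),x)\,dx,\qquad J(q)=\int_0^\infty\underline q(x)\,dx.$$

When the exponent vanishes, no power of the posterior ratio need be a supermartingale. The following transformation takes its place.

**Lemma 1.** *Suppose $I(q)<\infty$ and fix $b\in\mathbb R$. Let $U_b(x)=0$ for $x\le b$, and*
$$U_b(x)=\exp\Big(-\int_x^\infty\varphi(\underline q(s),s-b)\,ds\Big)\qquad\text{for }x>b.$$
*Then $U_b$ is continuous, is strictly increasing on $[b,\infty)$, and tends to $1$ at infinity. Moreover, for every $x>b$ and every real random variable $\xi$,*
$$E[e^{-\underline q(x)\xi}]\le1\quad\Longrightarrow\quad E[U_b(x+\xi)]\ge U_b(x).\tag{2}$$

Consider any process that starts at $x>b$ and whose increments satisfy the premise of (2), conditionally on the past, while it is above $b$. By Lemma 1, it stays above $b$ forever with probability at least $U_b(x)$. For constant $q$ this bound equals $1-e^{-q(x-b)}$, which is Ville's inequality.

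The bound cannot be improved. Let the process move from $y$ to either $y+\varepsilon$ or $b$, with probabilities that make the premise an equality. By (1), it moves up with probability
$$\exp\Big(-\int_y^{y+\varepsilon}\varphi(\underline q(y),s-b)\,ds\Big).$$
By dominated convergence, its survival probability tends to $U_b(x)$ as $\varepsilon\to0$. Thus $\varphi$ is the largest risk of collapse, per unit of confidence gained, that dominance allows.

### 3.2 Local stability and instability

Given a schedule $q$, consider two conditions. Each is required to hold for some neighborhood $B$ of $\delta_\omega$:
$$\omega\succ_\mu^{q(x(\mu))}i\quad\text{for all rivals }i\text{ and all }\mu\in B\setminus\{\delta_\omega\};\tag{3}$$
$$\text{for some rival }i,\quad i\succ_\mu^{q(x(\mu))}\omega\quad\text{for all }\mu\in B\setminus\{\delta_\omega\}.\tag{4}$$

**Theorem 1.** *Fix any finite $\Omega$ with $|\Omega|\ge 2$, any $\omega\in\Omega$, and any schedule $q$.*

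1. *(Stability.)*

   *(a) If $I(q)<\infty$, then $\delta_\omega$ is locally stable in every environment satisfying Assumption 1 and (3). Indeed, for all large $b$ and all $\mu_0\in B_b$,*
$$\mathbb P_{\mu_0}[\tau=\infty\text{ and }\mu_t\to\delta_\omega]\ \ge\ 1-\sum_{i\ne\omega}\big(1-U_b(x_i(\mu_0))\big).\tag{5}$$

   *(b) If $I(q)=\infty$, there is a regular environment with slow learning in which (3) holds and $\delta_\omega$ is unstable.*

2. *(Instability.)*

   *(a) If $J(q)=\infty$, then $\delta_\omega$ is unstable in every environment satisfying Assumption 1 and (4).*

   *(b) If $J(q)<\infty$, there is a regular environment with slow learning in which (4) holds for every rival and $\delta_\omega$ is locally stable.*

A constant schedule has $I(q)<\infty$ and $J(q)=\infty$. Hence parts 1(a) and 2(a) contain FII's Theorem 1. Parts 1(b) and 2(b) show that no further schedule can be admitted, even under FII's stronger assumptions. In particular, under slow learning a belief can be locally stable although its state is strictly KL-dominated by every rival at all other nearby beliefs.

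**Example 1.** Suppose that for large $x$,
$$q(x)=\frac{\log\log x+c\log\log\log x}{x}.$$
The integrand of $I(q)$ is asymptotic to $1/\big(x\log x\,(\log\log x)^{c-1}\big)$. So (3) guarantees local stability exactly when $c>2$. The schedule $c/x$ fails the test for every $c>0$. For $q(x)=1/(x(\log x)^c)$, condition (4) guarantees instability exactly when $c\le1$. ▲

Part 1(a) follows by applying Lemma 1 to each $x_i$. For the converses, we build environments in which confidence climbs a ladder and risks collapse at each rung. The rungs are placed where $q$ attains record lows, and the process jumps over everything in between. This is why only the running minimum matters. Slow learning then lets us make these moves so infrequent that regularity holds, without changing either the dominance relations or the probability of collapse.

### 3.3 Limits on the strength of signals

We next restrict how far a single signal can move beliefs. For $\alpha\in\mathbb R$, let $h_\alpha(u)=\int_0^ue^{-\alpha s}ds$. The inequality $E_\mu[h_\alpha(\xi_i)]\ge0$ is weak $\alpha$-dominance of $\omega$ when $\alpha>0$, and weak KL-dominance when $\alpha=0$. For $r:\mathbb R\to\mathbb R$ of finite total variation, possibly changing sign, define Feller's scale integral
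$$F(r)=\int_0^\infty\exp\Big(-\int_0^xr(s)\,ds\Big)dx.$$

**Proposition 1.** *Suppose there are a neighborhood $B$ of $\delta_\omega$ and $K<\infty$ such that $P_\mu[|\xi_i|<K]=1$ and $P_\mu[\xi_i\ne0]>0$ for all rivals $i$ and all $\mu\in B$ with $\mu(i)>0$. Let each $r_i$ have finite total variation. Then $\delta_\omega$ is:*

1. *locally stable if every rival has $F(r_i)<\infty$ and $E_\mu[h_{r_i(x_i(\mu))}(\xi_i)]\ge0$ at all full-support $\mu\in B$;*
2. *unstable if some rival has $F(r_i)=\infty$ and $E_\mu[h_{r_i(x_i(\mu))}(\xi_i)]\le0$ at all full-support $\mu\in B$.*

Under bounded likelihood ratios, therefore, an exponent $c/x$ with $c>1$ suffices for stability.

With two states, Proposition 1 classifies individual environments. Suppose $\xi_i$ takes both signs with positive probability. Then $\alpha\mapsto E_\mu[h_\alpha(\xi_i)]$ decreases strictly and continuously from $\infty$ to $-\infty$, so it has a unique root $\rho(x)$. If $\rho$ has finite variation on some half-line $[b,\infty)$, then $\delta_\omega$ is locally stable when $\int_b^\infty\exp(-\int_b^x\rho)\,dx<\infty$, and unstable otherwise.

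The next result locates the transition between this benchmark and Theorem 1. For $\theta\in(0,1)$, let $c(\theta)$ be the unique solution $c$ of
$$\int_0^\theta e^{cu}\,du=\int_0^\theta\frac{du}{1-u}.\tag{6}$$
Comparing the integrands shows that $c(\theta)>1$, that $c(\theta)\to1$ as $\theta\to0$, and that $c(\theta)\to\infty$ as $\theta\to1$.

**Proposition 2.** *Let $q(x)=c/x$ for $x\ge1$, with $c>0$. Consider environments in which (3) holds and $\xi_i\ge-\theta x_i(\mu)$ a.s., for all rivals and all full-support $\mu$ near $\delta_\omega$.*

1. *If $c>c(\theta)$, then $\delta_\omega$ is locally stable in every such environment.*
2. *If $c<c(\theta)$, then $\delta_\omega$ is unstable in some such environment that is regular and has slow learning.*

### 3.4 Global stability

The bound (5) also extends FII's Proposition 6 to vanishing exponents.

**Corollary 1.** *Suppose $I(q)<\infty$. If the dominance in (3) and the continuity in Assumption 1.2 hold at every $\mu$ with $0<\mu(\omega)<1$, then $\delta_\omega$ is globally stable.*

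## 4 Application: sequential social learning

There are two states, $\omega$ and $i$. Agents act in sequence. Each observes all earlier actions and a private signal $s>0$, and chooses the action that matches the state she finds more likely. Agents believe that signals are conditionally i.i.d. and gamma distributed with shape $\hat k$, with rate $2$ in state $\omega$ and rate $1$ in state $i$. In truth the state is $i$, and signals are i.i.d. gamma with rate $1$ and shape $k$. Let $\beta=\hat k-k$. We ask when the wrong public belief $\delta_\omega$ is stable.

Let $T_k(u)\sim u^{k-1}e^{-u}/\Gamma(k)$ be the upper tail of the gamma distribution with rate $1$ and shape $k$. At public confidence $x>0$, an agent chooses $i$ when $s>u:=x+\hat k\log2$. This has true probability $\pi=T_k(u)$. Action $\omega$ raises confidence by $g$, and action $i$ lowers it by $d$, where as $x\to\infty$,
$$g=\log\frac{1-T_{\hat k}(2u)}{1-T_{\hat k}(u)}\sim T_{\hat k}(u),\qquad d=\log\frac{T_{\hat k}(u)}{T_{\hat k}(2u)}=x+\log2+o(1).$$
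Thus one dissenting action overturns the public belief, and $\pi/g\sim Cx^{-\beta}$ with $C=\Gamma(\hat k)/\Gamma(k)$. Assumption 1 holds.

State $\omega$ strictly $q$-dominates $i$ exactly when the ratio
$$\frac{\pi(e^{qd}-1)}{(1-\pi)(1-e^{-qg})}\ \sim\ Cx^{-\beta}\,\frac{e^{qd}-1}{q}\tag{7}$$
is below one. The asymptotic equivalence holds for any bounded schedule.

For every constant $q>0$, the ratio diverges, so FII's stability condition fails. Now let $\beta>1$, and take $q(x)=\gamma\log x/x$ for large $x$, with $0<\gamma<\beta-1$. Then (7) is of order $x^{1+\gamma-\beta}/\log x$, which tends to zero. The integrand of $I(q)$ is of order $x^{-1-\gamma}\log x$, which is integrable. By Theorem 1, the wrong belief is locally stable whenever $\hat k>k+1$.

This is the whole stable range, as the standard calculation along a herd shows (cf. Arieli et al., 2025). Along a run of actions $\omega$, confidence satisfies $x_{n+1}=x_n+g(x_n)\to\infty$. If $\beta\le1$, then for large $n$,
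$$\pi(x_n)\ge\frac C2\cdot\frac{g(x_n)}{x_n}\ge\frac C2\log\frac{x_{n+1}}{x_n}.$$
Hence $\sum_n\pi(x_n)=\infty$. The run ends a.s., and $\delta_\omega$ is unstable.

## 5 Concluding remarks

Theorem 1 identifies all positive continuous dominance schedules that guarantee local stability, and all that guarantee instability. Its converses are statements about the class of environments: a particular environment may be stable although its schedule fails the test. The exponent also depends on the belief only through $\mu(\omega)$. This is no restriction with two states. With more states, we leave open the exact test for exponents that also depend on the relative weights of the rivals.

## Appendix

## A Proofs for Section 3

### A.1 Preliminary results

The first lemma follows the stopping argument in FII's proof of their Theorem 1 and their Lemma 10. Given $b$, call a rival $i$ *distinguishable* if $P_\mu[\xi_i\ne0]>0$ at every $\mu\in\bar B_b$ with $\mu(i)>0$. Strict dominance between $\omega$ and $i$ at these beliefs, in either direction, implies this property.

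**Lemma 2.** *Fix $b$ such that the continuity in Assumption 1.2 holds on $\bar B_b\setminus\{\delta_\omega\}$. Write $X^i_t=x_i(\mu_{t\wedge\tau})$.*

1. *Suppose each rival is distinguishable and has a nonnegative, nonincreasing function $V_i$ that is continuous and strictly decreasing on $[b,\infty)$, with $V_i(b)=1$ and $V_i(\infty)=0$. If each $V_i(X^i_t)$ is a supermartingale from every $\mu_0\in B_b$, then*
$$\mathbb P_{\mu_0}[\tau=\infty\text{ and }\mu_t\to\delta_\omega]\ge1-\sum_iV_i(x_i(\mu_0)),$$
*and $\delta_\omega$ is locally stable.*
2. *Suppose some distinguishable rival $i$ has a function $W$ that is continuous and strictly increasing on $[b,\infty)$, with $W(\infty)=\infty$. If $W(X_t^i)$ is a supermartingale bounded below from every $\mu_0\in B_b$, then $\delta_\omega$ is unstable.*

*Proof.* We first claim that, for a distinguishable rival $i$, the event that $\tau=\infty$ and $X^i_t$ has a finite limit is null.

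For $m\in\mathbb N$, the set $C_m=\{\mu\in\bar B_b:\mu(i)\ge e^{-m}\mu(\omega)\}$ is compact, and $\mu(i)>0$ on it. The function
$$\mu\mapsto\int\min\{|\xi_i|,1\}\,p_\mu\,d\nu$$
is positive on $C_m$, and it is lower semicontinuous there by Fatou's lemma. It is therefore at least $2\eta$ on $C_m$, for some $\eta>0$. This gives $P_\mu[|\xi_i|>\eta]\ge\eta$ on $C_m$.

By the conditional Borel–Cantelli lemma, almost every path that visits $C_m$ infinitely often has infinitely many increments of $x_i$ exceeding $\eta$ in absolute value. But a path with $\tau=\infty$ along which $X^i_t$ has a finite limit stays in some $C_m$, and its increments tend to zero. This proves the claim.

*Part 1.* On $\{\tau\le t\}$, some rival has $X^i_t\le b$ and hence $V_i(X^i_t)\ge1$. Thus
$$\mathbb P_{\mu_0}[\tau\le t]\le\sum_i\mathbb E[V_i(X^i_t)]\le\sum_iV_i(X^i_0).$$
By Doob's theorem, each $V_i(X^i_t)$ converges a.s. So on $\{\tau=\infty\}$, each $X^i_t$ converges in $[b,\infty]$. By the claim, every limit is a.s. infinite, which means $\mu_t\to\delta_\omega$. This proves the bound, which tends to $1$ as $\mu_0\to\delta_\omega$.

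*Part 2.* The process $W(X^i_t)$ a.s. has a finite limit. On $\{\tau=\infty\}$, so does $X^i_t$. By the claim, $\tau<\infty$ a.s. ∎

The second lemma turns a sequence of lotteries into a learning environment.

**Lemma 3.** *Fix a schedule $q$, a sign $\sigma\in\{-1,1\}$, and levels $0=a_0<a_1<\cdots$ with $a_k\to\infty$. For $k\ge1$, let $N_k$ be a neighborhood of $a_k$, and let $G_k$ be a finitely supported distribution on $\mathbb R$ with*
$$\int e^{\sigma q(a_k)(y-a_k)}\,dG_k(y)<1.\tag{8}$$
*There is a regular environment with slow learning in which all rivals have the same perceived distribution, and in which the following hold whenever $x=x(\mu)\in[a_1,\infty)$.*

1. *For every rival, $E_\mu[e^{\sigma q(x)\xi_i}]<1$.*
2. *The belief stays put for an a.s. finite time, after which confidence moves to a random level. The law of this level is a mixture of the lotteries $G_k$ and the sure levels $a_{k-\sigma}$, over indices $k\ge1$ with $a_{k-1}<x<a_{k+1}$. It uses $G_k$ only if $x\in N_k$, and it equals $G_k$ if $x=a_k$.*

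*Proof.* **Step 1: the moves.** By (8) and continuity of $q$, we may shrink $N_k$ so that
$$\int e^{\sigma q(x)(y-x)}dG_k(y)<1\qquad\text{for all }x\in N_k.$$
Choose a continuous $\psi_k:\mathbb R\to[0,1]$ that equals $1$ at $a_k$ and vanishes outside $N_k$. Let $\chi_k$ be the piecewise linear tent function that equals $1$ at $a_k$ and vanishes outside $(a_{k-1},a_{k+1})$. Define the measure
$$M_x=\sum_{k\ge1}\chi_k(x)\big[\psi_k(x)G_k+(1-\psi_k(x))\delta_{a_{k-\sigma}}\big].$$
For $x\ge a_1$, this is a probability measure of the form described in part 2. If $\chi_k(x)>0$, then $\sigma(a_{k-\sigma}-x)<0$. Therefore
$$\int e^{\sigma q(x)(y-x)}dM_x(y)<1\qquad\text{for all }x\ge a_1.\tag{9}$$

List the atoms contributed by each $k$ separately, and write $M_x=\sum_{j\ge1}\kappa_j(x)\delta_{y_j}$. Each $\kappa_j$ is continuous, nonnegative, and compactly supported. Only finitely many are nonzero on any bounded interval.

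**Step 2: the signals.** Choose continuous, compactly supported functions $f_j$ with $f_j(x)=y_j-x$ on the support of $\kappa_j$. Put
$$\lambda(x)=\Big(1+\sum_j2^j\kappa_j(x)e^{|f_j(x)|}\Big)^{-1},$$
which is positive and continuous. Let $Z=\{*,0,1,2,\dots\}$. For $j\ge1$, every rival $i$, and $x=x(\mu)$, set
$$p_\mu(j)=\lambda(x)\kappa_j(x),\quad \hat p_\mu(j|\omega)=2^{-j-1}\min\{1,e^{f_j(x)}\},\quad \hat p_\mu(j|i)=2^{-j-1}\min\{1,e^{-f_j(x)}\}.$$
At $x=\pm\infty$, take $p_\mu(j)=0$ and $f_j=0$. Signal $0$ receives the remaining true probability, and has perceived probability $1/4$ in every state. Signal $*$ has true probability zero and receives the remaining perceived probability, which is at least $1/4$.

We have $p_\mu(j)e^{|f_j(x)|}\le2^{-j}$. So the true probabilities are well defined, and the summability condition for regularity holds. The map $x:\Delta(\Omega)\to[-\infty,\infty]$ is continuous. Compactness of the supports then makes the probabilities of each $j\ge1$ continuous on $\Delta(\Omega)$. Uniform convergence of the series does the same for signals $0$ and $*$. At every point mass $x=\pm\infty$, so the perceived distributions coincide there. The environment is thus regular and has slow learning.

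Finally, let $x\ge a_1$. Signal $0$ leaves the belief unchanged and has probability $1-\lambda(x)<1$. A signal $j\ge1$ of positive probability has $\xi_i=y_j-x$ for all rivals, so it moves confidence to $y_j$. This proves part 2, and part 1 follows from (9). ∎

### A.2 Proof of Lemma 1

We first check that the integral defining $U_b$ converges at infinity. If $b\le0$, then $\varphi(\alpha,s-b)\le\varphi(\alpha,s)$. If $b>0$ and $s\ge2b$, the intervals $[0,s-b]$ and $[b,s]$ cover $[0,s]$, so
$$\int_0^se^{\alpha u}du\le(1+e^{\alpha b})\int_0^{s-b}e^{\alpha u}du.$$
By (1), $\varphi(\underline q(s),s-b)\le(1+e^{q(0)b})\,\varphi(\underline q(s),s)$. In both cases, $I(q)<\infty$ gives convergence.

Near $s=b$, the integrand is at least $\varphi(q(0),s-b)\sim1/(s-b)$. Hence $U_b(x)\to0$ as $x\downarrow b$. The continuity, monotonicity, and limit claims follow.

Now fix $x>b$ and put $\alpha=\underline q(x)$. We show that
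$$U_b(y)\ \ge\ U_b(x)\,\frac{1-e^{-\alpha(y-b)}}{1-e^{-\alpha(x-b)}}\qquad\text{for all }y\in\mathbb R.\tag{10}$$
For $y\le b$, the right side is nonpositive. For $y>b$, (1) shows that the logarithm of the ratio of the left side to the right side is
$$\int_x^y\big[\varphi(\underline q(s),s-b)-\varphi(\underline q(x),s-b)\big]\,ds.$$
The function $\underline q$ is nonincreasing and $\varphi$ decreases in its first argument. So the integrand is nonnegative for $s>x$ and nonpositive for $s<x$. The oriented integral is nonnegative in either case, which proves (10).

Set $y=x+\xi$ in (10) and take expectations. The premise of (2) gives
$$E[1-e^{-\alpha(x+\xi-b)}]\ge1-e^{-\alpha(x-b)},$$
and (2) follows. ∎

### A.3 Proof of Theorem 1

For parts 1(a) and 2(a), take $b$ so large that the assumed dominance and continuity hold on $\bar B_b\setminus\{\delta_\omega\}$. At every full-support belief,
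$$q(x(\mu))\ge\underline q(x(\mu))\ge\underline q(x_i(\mu)).$$
Hence the assumed dominance also holds with exponent $\underline q(x_i(\mu))$.

**Part 1(a).** By Lemma 1, each $1-U_b(X^i_t)$ is a supermartingale. Lemma 2.1 with $V_i=1-U_b$ gives (5) and local stability.

**Part 2(a).** Let $i$ be the rival in (4). Put $Q(y)=\int_0^y\underline q(s)\,ds$ and $W=e^Q$. Since $Q$ is concave on $\mathbb R$,
$$W(y+\xi)\le W(y)\,e^{\underline q(y)\xi}\qquad\text{for all }y,\xi\in\mathbb R.$$
Thus $W(X^i_t)$ is a nonnegative supermartingale. As $J(q)=\infty$, we have $W(\infty)=\infty$, and Lemma 2.2 applies.

**The ladder.** Suppose that $I(q)=\infty$ or $J(q)<\infty$. In either case $\underline q(x)\to0$. We construct levels $1<a_1<a_2<\cdots$ with $a_k\to\infty$ such that $q_k:=q(a_k)$ equals $\underline q(a_k)$ and
$$q_k\le\underline q(s)+e^{-s}\qquad\text{for all }s\in[a_k,a_{k+1}].\tag{11}$$

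Let $a_1$ be the first point at which $q=\underline q(1)/2$. Given $a_k$, the function $s\mapsto e^s(q_k-\underline q(s))$ is continuous and nondecreasing on $[a_k,\infty)$, and it runs from $0$ to $\infty$. Choose $s_k$ at which it equals $1$. Let $a_{k+1}$ be the first point at which $q=\underline q(s_k)$. Then $a_k<a_{k+1}\le s_k$ and $q(a_{k+1})=\underline q(a_{k+1})$, and (11) holds.

The numbers $e^{-s_k}=q_k-q_{k+1}$ are summable, so $s_k\to\infty$. Hence $q_{k+1}=\underline q(s_k)\to0$. Since $q$ is bounded away from zero on compact sets, $a_k\to\infty$. Put $a_0=0$.

**Part 1(b).** Let $H_k=\int_{a_k}^{a_{k+1}}\varphi(q_k,s)\,ds$. Using (1), (11), and $se^{-s}\le1$, we get $\varphi(q_k,s)\ge e^{-1}\varphi(\underline q(s),s)$ on $[a_k,a_{k+1}]$. Therefore $\sum_kH_k=\infty$.

Let $G_k$ assign probability $e^{-H_k/2}$ to $a_{k+1}$ and the rest to $0$. By (1),
$$\int(1-e^{-q_ky})\,dG_k(y)>e^{-H_k}(1-e^{-q_ka_{k+1}})=1-e^{-q_ka_k}.$$
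This is (8) with $\sigma=-1$. Lemma 3 gives a regular environment with slow learning in which (3) holds.

From any confidence above $a_1$, the first move leads to $0$ or to some $a_k$. From $a_k$, the probability of never reaching $0$ is $\prod_{m\ge k}e^{-H_m/2}=0$. So beliefs a.s. leave the neighborhood $\{\mu:x(\mu)>a_1\}$, and $\delta_\omega$ is unstable.

**Part 2(b).** Now let $H_k=q_k(a_{k+1}-a_k)$. By (11), $\sum_kH_k\le J(q)+1<\infty$.

Let $G_k$ assign probability $e^{-2H_k}$ to $a_{k+1}$, and the rest to a level $\ell_k<0$ so low that
$$e^{-H_k}+e^{q_k(\ell_k-a_k)}<1.$$
Then (8) holds with $\sigma=1$. Lemma 3 gives a regular environment with slow learning in which (4) holds for every rival.

Start from confidence in $[a_k,a_{k+1}]$ with $k\ge2$. With probability at least $e^{-2(H_k+H_{k+1})}$, the first move leads to some $a_m$ with $m\ge k-1$. From there, confidence climbs the ladder forever with probability at least $\exp(-2\sum_{n\ge k-1}H_n)$. On this event, $\mu_t\to\delta_\omega$. Both probabilities tend to $1$ as $k\to\infty$, so $\delta_\omega$ is locally stable. ∎

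### A.4 Proof of Proposition 1

Take $b$ so large that the hypotheses and continuity hold on $\bar B_b\setminus\{\delta_\omega\}$. Fix a rival and write $r=r_i$. Let $r^-(s)$ and $r^+(s)$ be the infimum and supremum of $r$ on $(s-K,s+K)$. These functions are bounded and semicontinuous.

Let $T(s)$ be the variation of $r$ on $(-\infty,s]$. Then
$$\int_{\mathbb R}(r^+-r^-)\,ds\le\int_{\mathbb R}\big[T(s+K)-T(s-K)\big]ds\le2K\,T(\infty)<\infty.$$
Define $w^\pm(s)=\exp(-\int_0^sr^\pm)$ and $S^\pm(y)=\int_0^yw^\pm$. Since $r^-\le r\le r^+$, the last display shows that each of $S^-(\infty)$ and $S^+(\infty)$ is finite exactly when $F(r)$ is finite.

Let $|u|<K$. For every $s$ between $y$ and $y+u$, we have $r^-(s)\le r(y)\le r^+(s)$. Hence $w^-(s)$ is at least $w^-(y)e^{-r(y)(s-y)}$ if $s>y$, and at most this quantity if $s<y$. The reverse inequalities hold for $w^+$. Integrating from $y$ to $y+u$ gives
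$$S^-(y+u)-S^-(y)\ge w^-(y)\,h_{r(y)}(u),\qquad S^+(y+u)-S^+(y)\le w^+(y)\,h_{r(y)}(u).$$

In part 1, the first inequality shows that
$$V_i(y)=\frac{S^-(\infty)-S^-(y)}{S^-(\infty)-S^-(b)}$$
satisfies the hypotheses of Lemma 2.1. In part 2, the second inequality shows that $S^+(X_t^i)$ is a supermartingale. It is bounded below by $S^+(b-K)$, so Lemma 2.2 applies. ∎

### A.5 Proof of Proposition 2

**Part 1.** For $0<\gamma<c-1$ and $u>-1$, let
$$D(u)=\frac{e^{-cu}-1}{c}-\frac{(1+u)^{-\gamma}-1}{\gamma}.$$
As $\gamma\to0$, the value $D(-\theta)$ tends to $(e^{c\theta}-1)/c+\log(1-\theta)$. This limit is positive by (6), because $c>c(\theta)$. Fix $\gamma$ with $D(-\theta)>0$.

The derivative $D'(u)$ has the sign of $cu-(1+\gamma)\log(1+u)$. This expression is strictly convex, tends to $\infty$ as $u\downarrow-1$, and vanishes at $0$ with positive slope. So $D$ increases, then decreases until $u=0$, and then increases again. Since $D(-\theta)>0=D(0)$, we have $D\ge0$ on $[-\theta,\infty)$.

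Take $b>0$ large. At full-support $\mu\in B_b$, condition (3) and $x_i\ge x$ give $E_\mu[e^{-c\xi_i/x_i}]<1$. Evaluating $D$ at $u=\xi_i/x_i\ge-\theta$ and taking expectations yields
$$E_\mu[(x_i+\xi_i)^{-\gamma}]\le x_i^{-\gamma}.$$
The stopped log-odds remain positive, so Lemma 2.1 applies with $V_i(y)=(b/y)^\gamma$ on $(0,\infty)$.

**Part 2.** Since $c<c(\theta)$, by (6) and continuity we can choose $\theta'\in(0,\theta)$ and $L$ such that
$$\frac{e^{c\theta'}-1}{c}<L<-\log(1-\theta').$$
For a large integer $m$, put $\varepsilon=-\log(1-\theta')/m$ and $\pi=L/(L+\varepsilon)$. Let $a_0=0$ and $a_k=e^{k\varepsilon}$ for $k\ge1$. Let $G_k$ assign probability $\pi$ to $a_{k+1}$ and the rest to $(1-\theta')a_k=e^{(k-m)\varepsilon}$.

With $\sigma=-1$, condition (8) reads
$$\frac{\varepsilon}{L}(e^{c\theta'}-1)<1-e^{-c(e^\varepsilon-1)}.$$
The right side is $c\varepsilon+o(\varepsilon)$, so (8) holds for all $k$ once $m$ is large. Apply Lemma 3 with $N_k$ so small that $(1-\theta')a_k\ge(1-\theta)x$ for all $x\in N_k$. Near $\delta_\omega$, the resulting environment satisfies (3) and $\xi_i\ge-\theta x\ge-\theta x_i$.

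Start from confidence above $a_1$ and ignore idle periods. After the first move, and for as long as $x>a_1$, the index $\varepsilon^{-1}\log x$ is a random walk with steps $+1$ and $-m$. Its mean step is
$$\pi-(1-\pi)m=\pi(1-m\varepsilon/L)<0.$$
So confidence a.s. falls to $a_1$ or below, and $\delta_\omega$ is unstable. ∎

### A.6 Proof of Corollary 1

Every $\mu\in\bar B_b\setminus\{\delta_\omega\}$ has $0<\mu(\omega)<1$. So the proof of Theorem 1.1(a) gives (5) for every $b\in\mathbb R$.

Fix $\mu_0$ and let $b\to-\infty$. Eventually $\mu_0\in B_b$. The integrand $\varphi(\underline q(s),s-b)$ decreases to zero, so dominated convergence gives $U_b(x_i(\mu_0))\to1$ for each rival. By (5), $\mu_t\to\delta_\omega$ a.s. ∎
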